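# A PRECONDITIONED ITERATION FOR POSITIVELY SHIFTED LINEAR SYSTEMS AT ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace methods solve a family of shifted linear systems for the price of one, but a general preconditioner destroys the shift invariance on which they rely. We construct an iteration which does not need this invariance. It treats $s$ systems $(A+\alpha_iI)x_i=b$ with one multiplication by $A$ and one application of a preconditioner per step, and it stores $O(s)$ vectors. We assume that $A$ has a positive semidefinite hermitian part, that $0<\alpha_i<\sigma$, and that the preconditioner approximates $A+\sigma I$ with known quality. It may be a fixed positive definite matrix, if $A$ is hermitian, or any inner solver which reduces the residual by a fixed factor. In exact arithmetic, the asymptotic number of steps per digit is at most the worst-case number for the hardest system alone plus $s$ times that for $A+\sigma I$. This is optimal within a factor of two among deterministic subspace methods. We also prove a bound which is uniform in the spacing of the shifts, and we apply it to mixed precision computations, ridge regression, and the inverse square root.

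**Key words.** shifted systems, preconditioning, inner–outer iterations, mixed precision, QCD

**AMS subject classifications.** 65F10, 65F08, 65F60

## 1. Introduction

Let $A\in\mathbf C^{n\times n}$ have a positive semidefinite hermitian part and let $0<\alpha_1<\dots<\alpha_s$. We want to solve

$$(A+\alpha_iI)x_i=b,\qquad i=1,\dots,s, \tag{1}$$

to a relative residual $\varepsilon$. Following Frommer and Glässner [10], we call the first system the *seed* system and the others the *add* systems. Families of this kind occur when quark propagators are computed for several masses in lattice quantum chromodynamics (QCD), in Tikhonov regularization, and whenever a matrix function is evaluated by partial fractions.

The Krylov subspaces of $A+\alpha I$ and $b$ do not depend on $\alpha$. One sequence of matrix–vector multiplications therefore serves all the systems [9, 15]. The paper [10] retains this advantage under restarts by keeping the residuals colinear, and it proves convergence for positive real matrices and positive shifts.

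A preconditioner $M$ removes the common Krylov subspace, since $(A+\alpha I)M^{-1}$ is not a shift of $AM^{-1}$. Special choices avoid the difficulty: odd-even reduction [10], polynomials in $A$ [1, 15], exact inversion of one shifted matrix $A+\sigma I$ [17], and inner Krylov iterations with colinear residuals [4]. The recent framework [23] also rests on exact shift invariance and names its relaxation as a problem for future work. If $A+\sigma I$ is inverted iteratively, the usual theory requires inner residuals of order $\varepsilon$ in the first outer steps [13, 24], which costs another factor $\log(1/\varepsilon)$.

The methods which do admit general preconditioners solve the systems successively, with projected or extrapolated initial guesses [2, 25], or apply $M^{-1}$ to a whole block of vectors in each step [16]. We know of no bound for them which keeps the number of shifts, or the block size, from multiplying the leading term. Rounding errors cause the same difficulty. In mixed precision multishift solvers, residual replacement protects the seed system only, and the add systems are refined one by one afterwards [5].

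Here we show that these costs can be made to add rather than multiply. Suppose, for example, that $A$ is hermitian and that a hermitian positive definite $M$ satisfies

$$M\preceq A+\sigma I\preceq\kappa M \tag{2}$$

for some $\sigma>\alpha_s$ and $\kappa>1$. The preconditioned seed system then has condition number at most $\kappa\sigma/\alpha_1$, and the standard estimate for the CG method is $\frac12\sqrt{\kappa\sigma/\alpha_1}\,\log(2/\varepsilon)$ steps. Our method solves *all* systems (1) in at most

$$\tfrac12\left(\sqrt{\kappa\sigma/\alpha_1}+s\sqrt\kappa\right)\log(1/\varepsilon)+O(1) \tag{3}$$

steps, each with one multiplication by $A$ and one solve with $M$. The $O(1)$ term depends only on $\kappa$ and the ratios $\alpha_i/\sigma$. For $\kappa=4$ and ten shifts near $10^{-4}\sigma$, the factor in front of the logarithm is about 110. It is 100 for the seed system alone and about 1000 for ten separate solves. An analogous result holds for nonhermitian $A$ and any inner solver which reduces the residual for $A+\sigma I$ by a fixed factor, however close to 1.

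The idea is to feed the errors of the preconditioner back into the recurrence so that they cancel in each of the $s$ solutions. Several ingredients come from elsewhere. The description of an iteration by generating functions goes back to summability theory [20], and analytic interpolation has been used to determine optimal convergence factors in [26]. Feeding errors through a filter with prescribed zeros is the noise shaping of signal processing [6]. Our condition (11) resembles the bound for stabilization with relative quantization errors in [8, 11]. For a *single* problem it is well known that a fixed inner tolerance can suffice [12, 18].

In section 2 we construct the method, and in section 3 we prove its convergence. Section 4 contains lower bounds, and section 5 gives applications. Like the Chebyshev iteration, the method needs a bound on the quality of the preconditioner. All our estimates are worst-case estimates, and operations outside the preconditioner are assumed to be exact.

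## 2. Preconditioned shifted iteration

Fix $\sigma>\alpha_s$. A preconditioner takes a vector $v$ and returns a vector $y$. We distinguish three settings and associate with each an exponent $p$, a number $q\in(0,1)$, and a norm for residuals.

**(H)** $A$ is hermitian positive semidefinite and $y=M^{-1}v$ with $M$ as in (2). We put $p=2$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\|r\|^2=r^HM^{-1}r$.

**(P)** For some inner product with norm $\|\cdot\|$, we have $\mathrm{Re}\langle Ax,x\rangle\ge0$ for all $x$, and every call of the preconditioner satisfies

$$\|v-(A+\sigma I)y\|\le\eta\|v\| \tag{4}$$

with a fixed $\eta\in(0,1)$. The preconditioner may be nonlinear and may change from call to call. We put $p=1$ and $q=\eta$.

**(V)** The assumptions of (P) hold and $A$ is selfadjoint in that inner product. We put $p=2$ and $q=\sqrt\eta$.

In all three settings we write

$$\xi_i=\Big(\frac{\alpha_i}{\sigma}\Big)^{1/p},\quad \tau_0=\frac{1-q}{1+q},\quad \gamma(w)=\log\frac{1+w}{1-w},\quad \nu_1=\frac1{\gamma(\tau_0\xi_1)},\quad \nu_0=\frac1{\gamma(\tau_0)}. \tag{5}$$

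Note that $\gamma(w)\ge 2w$ on $[0,1)$ and $\gamma(\tau_0)=\log(1/q)$. In setting (H) we have $\tau_0=1/\sqrt\kappa$, so $e^{-1/\nu_1}$ and $e^{-1/\nu_0}$ are the CG convergence factors for the condition numbers $\kappa\sigma/\alpha_1$ and $\kappa$.

To prepare for restarts, we allow different right-hand sides $b_i$ in (1). Let $v^m$ and $y^m$ be the input and output of the preconditioner in step $m$, and put

$$V(z)=\sum_{m\ge0}v^mz^m,\qquad Y(z)=\sum_{m\ge0}y^mz^m .$$

We define the iteration by an identity of formal power series,

$$\mu(z)V(z)+\big(a(z)A+d(z)I\big)Y(z)=f(z). \tag{6}$$

Here $\mu,a,d$ are scalar rational functions and $f$ is a vector-valued one, all without poles in the open unit disk $\mathbf D$. We require

$$\mu(0)\ne0,\qquad a(0)=d(0)=0 . \tag{7}$$

Then the coefficient of $z^m$ in (6) does not involve $y^m$, and it determines $v^m$ from earlier vectors. We further require that, for some $\rho_i\in(0,1)$ and $\beta_i>0$,

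$$\mu(\rho_i)=0,\quad a(\rho_i)\neq0,\quad d(\rho_i)=\alpha_ia(\rho_i),\quad \beta_if(\rho_i)=a(\rho_i)b_i,\qquad i=1,\dots,s. \tag{8}$$

The iterates are $x_i^m=\beta_i\sum_{j<m}\rho_i^jy^j$.

**Lemma 2.1.** *If* (6) *and* (8) *hold and the sequences $v^m$ and $y^m$ are bounded, then*

$$b_i-(A+\alpha_iI)x_i^m=\beta_i\sum_{j\ge m}\rho_i^j(A+\alpha_iI)y^j .$$

*Proof.* Both $V$ and $Y$ converge in $\mathbf D$. At $z=\rho_i$, identity (6) reads $\beta_i(A+\alpha_iI)Y(\rho_i)=b_i$. □

Thus the relation between $v^m$ and $y^m$ is irrelevant at the zeros of $\mu$. Our task is to prescribe $s$ such zeros while keeping the recurrence bounded.

The construction has one parameter $\tau\in(0,1)$. For $0<w\le1$ define $\varphi(w)>0$ by

$$\varphi(w)^2=\frac{w^2(1+\tau w)}{\tau^2+\tau w+(1-\tau^2)w^2}\ \text{ in (H)},\qquad \varphi(w)=\frac{2\tau w+(1+\tau^2)w^2}{2\tau^2+2\tau w+(1-\tau^2)w^2}\ \text{ in (P), (V)}. \tag{9}$$

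In settings (P) and (V) we also use

$$X=\frac{\tau^2(1-w^2)}{(\tau+w)^2},\qquad Z=\frac{(1-\tau^2)w^2}{(\tau+w)^2},\qquad\text{so that}\quad\varphi=\frac{1-X}{1+X}.$$

**Lemma 2.2.** *The equation $\varphi(w_i)=\xi_i$ has a unique solution $w_i=w_i(\tau)\in(0,1)$. It is continuous in $\tau$, strictly increasing in $i$, and satisfies*

$$\tau\xi_i\le w_i\le\frac{\tau\xi_i}{1-\xi_i}. \tag{10}$$

*Proof.* In (H), the function $\varphi^{-2}=(\tau^2/w^2+\tau/w+1-\tau^2)/(1+\tau w)$ is strictly decreasing in $w$. In (P) and (V), the same is true of $X$. Hence $\varphi$ increases strictly from $\varphi(0+)=0$ to $\varphi(1)=1$, and it is continuous in $(w,\tau)$. This proves everything except (10).

With $w=\tau\omega$, the two formulas in (9) become

$$\varphi^2=\frac{\omega^2(1+\tau^2\omega)}{1+\omega+(1-\tau^2)\omega^2},\qquad \varphi=\frac{2\omega+(1+\tau^2)\omega^2}{2+2\omega+(1-\tau^2)\omega^2}.$$

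For fixed $\omega$, both expressions increase with $\tau$. Their values at $\tau=0$ and $\tau=1$ give $\omega/(1+\omega)\le\varphi\le\omega$, which is (10). □

We now put

$$\rho_i=\frac{1-w_i}{1+w_i}=e^{-\gamma(w_i)},\qquad B(z)=\prod_{i=1}^s\frac{\rho_i-z}{1-\rho_iz},\qquad \hat q=\frac{1-\tau}{1+\tau}B(0),$$

and call $\tau$ *admissible* if $\hat q\ge q$, that is, if

$$\gamma(\tau)+\sum_{i=1}^s\gamma(w_i)\le\gamma(\tau_0). \tag{11}$$

By (10), every sufficiently small $\tau$ is admissible. From now on $\tau$ is admissible, and functions of $w$ are regarded as functions of $z$ through $w=(1-z)/(1+z)$. This substitution maps $\mathbf D$ onto the right half-plane, $0$ to $1$, and $\rho_i$ to $w_i$.

*Coefficients in setting* (H). Let $T=(1-B)/(1+B)$, $t=T(0)\in(0,1)$, and

$$g_1=\Big(\frac1w+\frac T\tau\Big)^{-1},\quad g_2=\Big(\frac1w+\frac1{\tau T}\Big)^{-1},\quad \hat\kappa=\Big(\frac{1+\tau t}{\tau+t}\Big)^2,\quad c=\frac{\tau^2(1-t^2)}{(\tau+t)^2}.$$

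Since $\sqrt{\hat\kappa}=(1+\hat q)/(1-\hat q)$, we have $\hat\kappa\ge\kappa$. We choose

$$\mu=\hat\kappa(g_1-g_2),\qquad a=\frac cw-g_1+\hat\kappa g_2,\qquad d=\sigma(cw-g_1+\hat\kappa g_2),\qquad\beta_i=a(\rho_i). \tag{12}$$

The function $f$ is the polynomial of degree less than $s$ with $f(\rho_i)=b_i$. If all $b_i$ equal $b$, then $f=b$.

*Coefficients in settings* (P) *and* (V). Let $g=(Z/(1+X))^p$ and $\hat\eta=g(0)B(0)$. Since $g(0)=((1-\tau)/(1+\tau))^p$, we have $1>\hat\eta\ge\hat q^{\,p}\ge\eta$. We choose

$$\mu=\frac{1-\hat\eta^2}{\hat\eta}gB,\quad a=1-\frac{gB}{\hat\eta},\quad d=\sigma\Big(\varphi^p-\frac{gB}{\hat\eta}\Big),\quad f=gh,\quad\beta_i=\frac1{g(\rho_i)}. \tag{13}$$

Here $h(z)=\sum_j h_j/(1-\rho_jz)$, where the vectors $h_j$ are determined by $h(\rho_i)=b_i$. They exist because the matrix $[1/(1-\rho_i\rho_j)]$ is positive definite. If all $b_i$ equal $b$, then $h=(1-B(0)B)b$, since this function has the right poles and values and vanishes at infinity. For unpreconditioned multishift solvers, Osborn [21] already handled different right-hand sides by interpolation.

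**Lemma 2.3.** *The functions in* (12) *and* (13) *have no poles in $\mathbf D$ and satisfy* (7) *and* (8).

*Proof.* Consider (H). The functions $w$ and $T$ are analytic with positive real part in $\mathbf D$, and hence so are $g_1$ and $g_2$. From $g_1(0)=\tau/(\tau+t)$ and $g_2(0)=\tau t/(1+\tau t)$ we compute

$$g_1(0)-\hat\kappa g_2(0)=c,\qquad \hat\kappa-1=c\,\frac{1-\tau^2}{\tau^2}.$$

Thus $a(0)=d(0)=0$ and $\mu(0)=c+(\hat\kappa-1)g_1(0)>0$. At $\rho_i$ we have $T=1$, so $g_1=g_2=\tau w_i/(\tau+w_i)$ and $\mu(\rho_i)=0$. Moreover,

$$a(\rho_i)=c\,\frac{\tau^2+\tau w_i+(1-\tau^2)w_i^2}{\tau w_i(\tau+w_i)},\qquad d(\rho_i)=\sigma c\,\frac{w_i(1+\tau w_i)}{\tau(\tau+w_i)}.$$

Therefore $d(\rho_i)/a(\rho_i)=\sigma\varphi(w_i)^2=\alpha_i$.

In (P) and (V), the functions $\varphi$ and $Z/(1+X)$ have the denominator $2\tau^2+2\tau w+(1-\tau^2)w^2$, whose zeros lie in the left half-plane. At $z=0$ we have $\varphi=1$ and $gB=\hat\eta$, which gives (7). At $z=\rho_i$ we have $B=0$ and $\sigma\varphi^p=\alpha_i$, which gives (8). □

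Multiplying (6) by a common denominator turns $\mu,a,d$ into polynomials of degree at most $2s+4$, and $f$ into a polynomial. Denote the resulting coefficients by $\mu_l,a_l,d_l$, and $f^l$.

**Algorithm 2.1.** *Preconditioned shifted iteration.*

```
{ input:  shifts α_i, right-hand sides b_i, admissible τ, number of steps N
  output: iterates x_i^N
  vectors with a negative index are zero }
x_i^0 = 0 for i = 1, ..., s
for m = 0, 1, ..., N-1
    v^m = ( f^m - Σ_{l=1}^{2s+4} ( μ_l v^{m-l} + a_l A y^{m-l} + d_l y^{m-l} ) ) / μ_0
    apply the preconditioner to v^m, yielding y^m
    compute and store A y^m
    x_i^{m+1} = x_i^m + β_i ρ_i^m y^m for i = 1, ..., s
```

A step takes one application of the preconditioner, one multiplication by $A$, and $O(s)$ SAXPYs. The recurrence uses no inner products and stores $O(s)$ vectors. The residuals can be accumulated from the vectors $y^m$ and $Ay^m$.

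Since Algorithm 2.1 accepts arbitrary right-hand sides, it can be restarted from residuals which are not colinear. We use this to remove converged systems, which relaxes (11) for the remaining ones. The parameters will be chosen in Theorem 3.4.

**Algorithm 2.2.** *Restarted preconditioned shifted iteration.*

```
{ input:  shifts α_i, right-hand side b, parameters τ_j, cycle lengths m_j, constant K
  output: approximate solutions x_i }
x_i = 0, r_i = b, θ_i = 1 for i = 1, ..., s
for j = s, s-1, ..., 1
    perform m_j steps of Algorithm 2.1 with shifts α_1, ..., α_j, parameter τ_j,
        and right-hand sides r_i / θ_i, yielding corrections e_i and factors ρ_i
    for i = 1, ..., j
        x_i = x_i + θ_i e_i
        r_i = r_i - θ_i (A + α_i I) e_i
        θ_i = K ρ_i^{m_j} θ_i
```

## 3. Convergence

We first show that the vectors in Algorithm 2.1 stay bounded.

**Lemma 3.1.** *In setting* (H), *let $\|f\|_1$ be the sum of the norms of the coefficients of the polynomial $f$. Then $\|v^m\|\le2\|f\|_1/\mu(0)$ for all $m$.*

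*Proof.* Since $V=MY$, identity (6) reads $S(z)Y(z)=f(z)$ with $S=\mu M+aA+dI$. By (12),

$$S=\frac cwA+c\sigma wI+g_1\,(\hat\kappa M-A-\sigma I)+\hat\kappa g_2\,(A+\sigma I-M).$$

The four matrices on the right are positive semidefinite, one of them is $I$, and the four scalar factors have positive real part in $\mathbf D$. So $S(z)$ has a positive definite hermitian part. The same is then true of

$$F(z)=\mu(0)M^{1/2}S(z)^{-1}M^{1/2}=I+\sum_{m\ge1}F_mz^m .$$

We apply Carathéodory's classical argument. For $m\ge1$ and $0<r<1$,

$$r^mF_m=\frac1{2\pi}\int_0^{2\pi}(F+F^H)(re^{\mathrm i\vartheta})\,e^{-\mathrm im\vartheta}\,d\vartheta .$$

The matrix $F+F^H$ is positive definite with mean value $2I$. The Cauchy–Schwarz inequality gives $r^m\|F_m\|_2\le2$, and hence $\|F_m\|_2\le2$. The assertion follows from $M^{-1/2}V=FM^{-1/2}f/\mu(0)$. □

For a vector-valued power series $h$, let $\|h\|_{H^2}^2$ denote the sum of the squared norms of its coefficients. By Parseval's identity, multiplication by $B$ preserves this norm. Multiplication by an analytic matrix function with $\|G(z)\|\le1$ in $\mathbf D$ does not increase it.

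**Lemma 3.2.** *In settings* (P) *and* (V), *we have $\|v^m\|^2\le\|h\|_{H^2}^2/(1-\hat\eta^2)$ for all $m$. If all $b_i$ equal $b$, then $\|h\|_{H^2}\le\|b\|$.*

*Proof.* We first show that

$$G=g\,(A+\sigma I)(A+\sigma\varphi^pI)^{-1}\quad\text{is analytic with }\|G(z)\|\le1\text{ in }\mathbf D. \tag{14}$$

The functions $X$ and $Z$ are analytic on the closed disk, and $|X|+|Z|=1$ when $w$ is imaginary. By the maximum principle for subharmonic functions, $|X|+|Z|\le1$ in $\mathbf D$. There $Z\ne0$, so $|X|<1$.

Let $H$ be any matrix with $\mathrm{Re}\langle Hx,x\rangle\ge0$ for all $x$. Its Cayley transform $\Gamma=(I-H)(I+H)^{-1}$ is a contraction, and $(1+X)(H+\varphi I)=(I-X\Gamma)(H+I)$. Therefore

$$\frac Z{1+X}(H+I)(H+\varphi I)^{-1}=Z(I-X\Gamma)^{-1}$$

has norm at most $|Z|/(1-|X|)\le1$. In (P), $G$ is this matrix for $H=A/\sigma$. In (V), $G$ is the product of the two matrices obtained for $H=\pm\mathrm i(A/\sigma)^{1/2}$. This proves (14).

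Now put

$$u^j=(A+\sigma I)y^j,\qquad \delta^j=\big(u^j-(1-\hat\eta^2)v^j\big)/\hat\eta ,$$

with generating functions $U$ and $\Delta$. Expanding the squares and using (4) and $\eta\le\hat\eta$, we get

$$\hat\eta^2\big(\|\delta^j\|^2-\|u^j\|^2\big)=(1-\hat\eta^2)\big(\|v^j-u^j\|^2-\hat\eta^2\|v^j\|^2\big)\le0 . \tag{15}$$

By (13), identity (6) says that $(A+\sigma\varphi^pI)Y=g(B\Delta+h)$, that is,

$$U=G\,(B\Delta+h). \tag{16}$$

Fix $m$. The vector $v^m$ does not depend on $y^m$, and (16) holds whatever the preconditioner returns. To estimate $v^m$ we may therefore suppose that the call in step $m$ is exact. Then $u^m=v^m$ and $\delta^m=\hat\eta v^m$.

Let $\Delta_m=\sum_{j\le m}\delta^jz^j$. The $H^2$ inner product of a function with $h_i/(1-\rho_iz)$ equals the inner product of its value at $\rho_i$ with $h_i$. Since $B(\rho_i)=0$, the function $B\Delta_m$ is orthogonal to $h$. Comparing coefficients up to order $m$ in (16) and using (14), we obtain

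$$\sum_{j\le m}\|u^j\|^2\le\|G(B\Delta_m+h)\|_{H^2}^2\le\sum_{j\le m}\|\delta^j\|^2+\|h\|_{H^2}^2 .$$

Applying (15) for $j<m$ leaves $(1-\hat\eta^2)\|v^m\|^2\le\|h\|_{H^2}^2$. Finally, $\|1-B(0)B\|_{H^2}^2=1-B(0)^2\le1$. □

**Theorem 3.3.** *Assume* (H), (P), *or* (V), *and let $\tau$ be admissible. Then Algorithm* 2.1 *converges for all $s$ systems, and*

$$\|b_i-(A+\alpha_iI)x_i^m\|\le C_i\,\rho_i^m\max_j\|b_j\|,$$

*where $C_i$ depends only on the setting and on $q,\tau,\xi_1,\dots,\xi_s$. If all $b_j$ are equal, one may take $C_i=64q^{-2}w_i^{-6}$, and in setting* (H) *also $C_i=2\kappa w_i^{-2}$.*

*Proof.* In (H), inequality (2) gives $\|(A+\alpha_iI)y^j\|\le\kappa\|v^j\|$. In (P) and (V), the norm $\|(A+\alpha I)y\|$ is nondecreasing for $\alpha\ge0$, so

$$\|(A+\alpha_iI)y^j\|\le\|(A+\sigma I)y^j\|\le(1+\hat\eta)\|v^j\|.$$

Both $\|f\|_1$ and $\|h\|_{H^2}$ are bounded by $\max_j\|b_j\|$ times a constant depending only on the nodes $\rho_j$. The first assertion now follows from Lemmas 2.1, 3.1, and 3.2.

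Let all $b_j$ be equal, and note that $1/(1-\rho_i)\le1/w_i$. In (H), the inequality $w_i^2(\tau+t)\le\tau+w_i$ gives $g_1(\rho_i)\le g_1(0)/w_i$. Therefore

$$\beta_i=c/w_i+(\hat\kappa-1)g_1(\rho_i)\le\mu(0)/w_i ,$$

and we may take $C_i=2\kappa w_i^{-2}$. This is at most $2w_i^{-4}$, since $w_i<\tau_0$ by (11).

In (P) and (V), we have $1-\tau^2\ge1-\tau_0^2\ge q$. Hence $Z/(1+X)\ge qw_i^2/8$ at $\rho_i$, and $\beta_i\le64q^{-2}w_i^{-4}$. Also, $\hat\eta\le\rho_i$ implies $(1+\hat\eta)/\sqrt{1-\hat\eta^2}\le w_i^{-1/2}$. Multiplying these bounds completes the proof. □

We now come to the main result. Since $\gamma(w)\ge2w$, it contains (3).

**Theorem 3.4.** *Assume* (H), (P), *or* (V) *with $0<\alpha_1<\dots<\alpha_s<\sigma$, and let $0<\varepsilon<1$. With suitable parameters, Algorithm* 2.2 *achieves $\|b-(A+\alpha_iI)x_i\|\le\varepsilon\|b\|$ for all $i$ in at most*

$$(\nu_1+s\nu_0)\log(1/\varepsilon)+C$$

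*steps. The constant $C$ depends only on the setting and on $q,\xi_1,\dots,\xi_s$.*

*Proof.* For each $j$, choose $\tau_j\in(0,\tau_0)$ such that

$$\gamma(\tau_j)+\sum_{i=1}^j\gamma_{ij}=\gamma(\tau_0),\qquad\text{where }\gamma_{ij}=\gamma(w_i(\tau_j)). \tag{17}$$

This is possible by Lemma 2.2: the left-hand side is continuous in $\tau_j$, tends to $0$ as $\tau_j\to0$, and exceeds $\gamma(\tau_0)$ at $\tau_0$. Define $\ell_s,\dots,\ell_1$ successively by

$$\sum_{j=i}^s\ell_j\gamma_{ij}=1,\qquad i=s,\dots,1. \tag{18}$$

These numbers are nonnegative. Indeed, $\ell_s>0$, and for $i<s$ induction gives $\sum_{j>i}\ell_j\gamma_{ij}\le\sum_{j>i}\ell_j\gamma_{i+1,j}=1$.

Let $K\ge1$ bound the constants of Theorem 3.3 for all $s$ cycles. Put $L=\log(K^s/\varepsilon)$ and $m_j=\lceil\ell_jL\rceil$. By Theorem 3.3, every cycle preserves the inequalities $\|r_i\|\le\theta_i\|b\|$. By (18), the final values satisfy $\theta_i\le K^se^{-L}=\varepsilon$.

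The number of steps is at most $L\sum_j\ell_j+s$, so it remains to bound this sum. Multiplying (17) by $\ell_j$, summing, and using (18), we find

$$\gamma(\tau_0)\sum_j\ell_j=\sum_j\ell_j\gamma(\tau_j)+s .$$

The functions $\gamma(\tau)$ and $\gamma(\tau\xi_1)$ vanish at $0$, and the quotient of their derivatives, $(1-\tau^2\xi_1^2)/(\xi_1(1-\tau^2))$, is increasing. Hence $\gamma(\tau)/\gamma(\tau\xi_1)$ is increasing too. Together with (10), this yields

$$\gamma(\tau_j)\le\frac{\gamma(\tau_0)}{\gamma(\tau_0\xi_1)}\,\gamma(\tau_j\xi_1)\le\gamma(\tau_0)\,\nu_1\gamma_{1j}.$$

Using (18) for $i=1$, we conclude that $\sum_j\ell_j\le\nu_1+s\nu_0$. □

The constant $C$ may be large when the shifts cluster. The next theorem does not depend on their spacing, so it also applies when $s$ grows with the accuracy.

**Theorem 3.5.** *Under the assumptions of Theorem* 3.4, *let*

$$\Lambda=\frac1{\tau_0}\Big(\xi_1^{-1/2}+\sqrt{3s}\Big)^2 .$$

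*The shifts can be divided into groups such that one run of Algorithm* 2.1 *per group achieves the relative residual $\varepsilon$ for all systems* (1), *with a total number of steps at most*

$$\frac\Lambda2\log\frac{64\Lambda^6}{q^2\varepsilon}+s .$$

*Proof.* The function $\gamma$ is convex on $[0,1)$ with $\gamma(0)=0$, and hence superadditive. So $\tau$ is admissible for a group whenever $\tau+\sum w_i\le\tau_0$, the sum being taken over that group.

Let $R=1+(3s\xi_1)^{-1/2}$. For $k\ge0$, collect the $s_k$ indices with $\xi_i\le\frac12$ and $R^k\xi_1\le\xi_i<R^{k+1}\xi_1$. For a nonempty group choose $\tau=\tau_0/(1+2s_kR^{k+1}\xi_1)$. By (10), this value is admissible, and within the group

$$\frac1{w_i}\le\frac1{\tau R^k\xi_1}=\frac1{\tau_0}\Big(\frac1{R^k\xi_1}+2Rs_k\Big).$$

Each index with $\xi_i>\frac12$ forms a group of its own. For it we choose $\tau$ with $\tau+w_i(\tau)=\tau_0$, which is possible by continuity. Since $w_i\ge\tau/2$, we get $1/w_i\le3/\tau_0$.

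Thus every group has a bound $1/w_i\le\Lambda'$, and these bounds sum to at most

$$\frac1{\tau_0}\Big(\frac R{(R-1)\xi_1}+3Rs\Big)=\Lambda .$$

By Theorem 3.3 and $\rho_i\le e^{-2w_i}$, a group needs at most $\lceil\frac{\Lambda'}2\log(64\Lambda^6/(q^2\varepsilon))\rceil$ steps. There are at most $s$ groups. □

In setting (H), we have $\Lambda=(1+o(1))\sqrt{\kappa\sigma/\alpha_1}$ whenever $s=o(\sqrt{\sigma/\alpha_1})$. The coefficient of $\log(1/\varepsilon)$ for all $s$ systems is then asymptotically that of the CG estimate for the seed system alone.

The proofs for (P) and (V) remain valid for square integrable random vectors with the inner product $\mathbf E\langle\cdot,\cdot\rangle$. A randomized preconditioner therefore needs to satisfy (4) only in mean square, and the conclusions then hold in mean square.

## 4. Optimality

We show that both terms in Theorem 3.4 are necessary. By a *subspace method* we mean a deterministic rule which applies the preconditioner to vectors

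$$v^m\in\mathrm{span}\{b,\ y^j,\ Ay^j:\ j<m\}$$

and, after $N$ steps, returns approximations from $\mathrm{span}\{y^0,\dots,y^{N-1}\}$. The rule may use $A$, $b$, and all parameters freely, but it sees the preconditioner only through the vectors $y^j$. The class includes our algorithms, preconditioned CG, flexible GMRES, and successive solves with projected initial guesses.

**Theorem 4.1.** *Fix $q$ and $0<\alpha_1<\dots<\alpha_s<\sigma$, and consider setting* (H), *or setting* (P) *with the Euclidean norm. Suppose a subspace method achieves the relative residual $\varepsilon\in(0,1)$ for all systems* (1) *within $N$ steps, on every instance of every dimension. Then*

$$N\ge\max\{\nu_1,s\nu_0\}\log(1/\varepsilon)-C,$$

*where $C$ depends only on $q,\xi_1,\dots,\xi_s$. This remains true if only fixed linear preconditioners are admitted.*

*Proof.* *The term $\nu_1$.* This part is a classical polynomial argument. Let $\sigma'=\sigma/\tau_0^p$ and $\Gamma=(\sigma'I-A)(\sigma'I+A)^{-1}$. In (H), take $M=(A+\sigma'I)/\kappa$, which satisfies (2). In (P), take $y=(1+q)(A+\sigma'I)^{-1}v$, for which $v-(A+\sigma I)y=q\Gamma v$, so that (4) holds.

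The matrices $(A+\sigma'I)^{-1}$ and $A(A+\sigma'I)^{-1}$ are linear polynomials in $\Gamma$, and

$$(A+\alpha_1I)(A+\sigma'I)^{-1}=\frac{\sigma'-\alpha_1}{2\sigma'}(\zeta I-\Gamma),\qquad\zeta=\frac{\sigma'+\alpha_1}{\sigma'-\alpha_1}.$$

Hence the final seed residual is $\pi(\Gamma)b$ for a polynomial $\pi$ of degree at most $N$ with $\pi(\zeta)=1$. With $\rho=e^{-1/\nu_1}$, we have $\zeta=1/\rho$ in (P) and $\zeta=(\rho+1/\rho)/2$ in (H).

Let $n>N$ be odd. We specify $A=\sigma'(I-\Gamma)(I+\Gamma)^{-1}$ through $\Gamma$.

- In (P), let $\Gamma$ be the cyclic shift, so that $A$ is skew-hermitian. Put $b=e_1$ and $\psi_j(x)=x^j$.
- In (H), let $\Gamma=\mathrm{tridiag}(\frac12,0,\frac12)$, so that $A$ is positive definite. Put $b=M^{1/2}e_1$, and let $\psi_j$ be the Chebyshev polynomials of the second kind.

In both cases the relative residual is $\|\pi(\Gamma)e_1\|_2$. For $j\le N$ we have $\psi_j(\Gamma)e_1=e_{j+1}$ and $0<\psi_j(\zeta)\le\rho^{-j}/(1-\rho^2)$. Expanding $\pi$ in the $\psi_j$ and applying the Cauchy–Schwarz inequality to $\pi(\zeta)=1$ gives

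$$\varepsilon\ge(1-\rho^2)^{3/2}\rho^N .$$

*The term $s\nu_0$.* Scale so that $\sigma=1$, and take

$$n=s+2N,\qquad A=\mathrm{diag}(1,2,\dots,s,0,\dots,0),\qquad b=e_1+\dots+e_s .$$

The nonzero entries of the solutions form a Cauchy matrix. So the solutions are a basis, independent of $N$, of the range of $E=[e_1|\dots|e_s]$.

For a contraction $J$, define the preconditioner by $y=D_1WD_2v$, where

$$\begin{aligned}&D_1=(A+I)^{-1},\quad D_2=I,&&W=I+qJ&&\text{in (P)},\\ &D_1=D_2=(A+I)^{-1/2},&&W=\frac{(1+q^2)I+q(J+J^H)}{(1-q)^2}&&\text{in (H)}.\end{aligned}$$

In (P) this satisfies (4). In (H) we have $I\preceq W\preceq\kappa I$, which gives (2).

We construct $J$ while the method runs, in the manner of the resisting oracles of [19]. Orthonormalize $D_2v^0,D_2v^1,\dots$, skipping dependent vectors, to obtain $u_1,\dots,u_k$ with $k\le N$. When $u_j$ appears, choose a unit vector $\tilde u_j$ orthogonal to the range of $E$, to $u_1,\dots,u_j$, and to $\tilde u_1,\dots,\tilde u_{j-1}$. Collect these vectors in matrices $U$ and $\tilde U$, and put $J=\tilde UU^H$. Then

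$$Ju_j=\tilde u_j,\qquad J^Hu_j=\sum_{l<j}(\tilde u_l^Hu_j)\,u_l .$$

Both vectors are known when $u_j$ appears. All answers are therefore consistent with the final, fixed preconditioner.

The $k\times k$ matrix $H=\tilde U^HU$ is a strictly upper triangular contraction. Let $\Theta=(H+qI)(I+qH)^{-1}$. Then $\det\Theta=q^k$, and $\Theta$ is a contraction because

$$\|(I+qH)x\|_2^2-\|(H+qI)x\|_2^2=(1-q^2)\big(\|x\|_2^2-\|Hx\|_2^2\big)\ge0 .$$

From $\tilde U^HJU=I$ and $\tilde U^HJ^HU=H^2$ we obtain $\tilde U^HWU=\Theta Q$, where $Q=I+qH$ in (P) and $Q=(I+qH)^2/(1-q)^2$ in (H). In both cases $\|Q^{-1}\|_2\le1/(1-q)$.

In the rest of the proof, constants depend only on $q$ and the $\xi_i$. The approximations lie in the range of $D_1WU$ and have errors $O(\varepsilon)$. The matrix $D_1$ is diagonal, with bounded norm and bounded inverse. Hence there is a $k\times s$ matrix $F$ with $WUF=E+O(\varepsilon)$. Since $\tilde U^HE=0$, it follows that $\Theta QF=O(\varepsilon)$.

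For small $\varepsilon$, which is the only case we need to consider, we also have $\|QFx\|_2\ge(1-q)\|x\|_2/(2\|W\|_2)$ for all $x\in\mathbf C^s$. So $\Theta$ has $s$ singular values of size $O(\varepsilon)$, and the others are at most 1. We conclude that $q^N\le q^k=\det\Theta=O(\varepsilon^s)$. Taking logarithms gives the assertion. □

In settings (H) and (P), the best possible coefficient of $\log(1/\varepsilon)$ for subspace methods thus lies between $\max\{\nu_1,s\nu_0\}$ and $\nu_1+s\nu_0$. Algorithm 2.2 is optimal within a factor of two, and this factor tends to one when either term dominates. If all shifts are close to $\sigma$, then $\nu_1\approx\nu_0$ and successive solves are essentially optimal. If $\alpha_1\ll\sigma$, about $\nu_1/\nu_0$ systems can share one iteration before its cost doubles. For lower bounds on randomized methods for one unpreconditioned system, see [7].

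## 5. Applications

Often a solver is available for every $\sigma$, at a cost which decreases with $\sigma$. Then the part of the cost which depends on the conditioning has to be paid only once, and no upper bound on the shifts is needed.

**Corollary 5.1.** *Let $A$ have a positive semidefinite hermitian part* ($p=1$) *or be hermitian positive semidefinite* ($p=2$). *Suppose that for every $\sigma>\alpha_1$ some solver achieves* (4) *in the Euclidean norm with $\eta=\frac12$, at a cost of at most $c_0+c_1\sigma^{-1/p}$, including the product $Ay$. Then, for any positive shifts and $\varepsilon\le\frac12$, all systems* (1) *can be solved to the relative residual $\varepsilon$ with $O(s\log(s/\varepsilon))$ calls of total cost*

$$O\big((sc_0+c_1\alpha_1^{-1/p})\log(s/\varepsilon)\big)$$

*and $O(s^2\log(s/\varepsilon))$ SAXPYs. The implied constants are absolute. For $p=2$ the same holds if the accuracy of the solver and of the results is measured by the relative error in the respective energy norms. Both statements also hold in mean square.*

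*Proof.* Collect the $s_k$ shifts in $[2^k\alpha_1,2^{k+1}\alpha_1)$, and apply Theorem 3.5 to each nonempty group with $\sigma_k=s_k^p2^{k+1}\alpha_1$. Within the group $\xi_i\ge1/(2s_k)$, so $\Lambda=O(s_k)$. The group therefore takes $O(s_k\log(s/\varepsilon))$ steps. Each step needs $O(s_k)$ SAXPYs and one call of cost at most

$$c_0+c_1s_k^{-1}(2^{k+1}\alpha_1)^{-1/p}.$$

Summation over $k$ gives the bounds.

For the energy norm, use the inner product defined by $(A+\sigma_kI)^{-1}$, in which $A$ is selfadjoint and positive semidefinite. Within the group,

$$A+\alpha_iI\preceq A+\sigma_kI\preceq2s^2(A+\alpha_iI),$$

so it suffices to replace $\varepsilon$ by $\varepsilon/(2s)$. □

*Multiple masses in QCD.* The Wilson fermion systems of [10] have the form $(m_iI-D)x_i=b$. Suppose that $m_0I-D$ has a positive semidefinite hermitian part and that $m_0<m_i<m_0+\sigma$. Any procedure which reduces the residual at the single heavier mass $m_0+\sigma$ by a known fixed factor then puts us in setting (P). It may use SSOR, domain decomposition, or multigrid, and it need not respect the shifted structure.

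*Mixed precision.* Condition (4) does not depend on how $y$ was computed. Let $A$ be hermitian positive semidefinite. Assume that a low precision solver halves the residual for $A+\sigma I$ in $O(1+\sqrt{\|A\|_2/\sigma})$ steps for all $\sigma>\alpha_1$, as the Chebyshev iteration does in exact arithmetic. By Corollary 5.1, all systems are solved with

$$O\Big(\big(s+\sqrt{\|A\|_2/\alpha_1}\big)\log(s/\varepsilon)\Big)$$

low precision multiplications and $O(s\log(s/\varepsilon))$ accurate ones. The separate refinement of each add system described in [5] is not needed.

*Low rank preconditioners.* Suppose that $0\preceq\tilde A\preceq A\preceq\tilde A+\sigma_0I$, where $\tilde A$ has low rank. The CG method preconditioned with $\tilde A+\sigma I$ halves the energy norm of the error for $A+\sigma I$ in $O(1+\sqrt{\sigma_0/\sigma})$ steps. All systems therefore take $O((s+\sqrt{\sigma_0/\alpha_1})\log(s/\varepsilon))$ multiplications by $A$. For kernel matrices, the need for separate multiplications for each preconditioned shift was pointed out as an obstacle in [22].

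*Ridge regression.* Let $A=F^TF$ with $F\in\mathbf R^{k\times n}$. The accelerated stochastic gradient method of [3], with nonuniform sampling, reduces the expected squared energy norm of the error for $A+\sigma I$ by any fixed factor in $O(k+\sqrt{k/\sigma}\,\|F\|_F)$ row operations. Hence

$$O\Big(\big(sk+\sqrt{k/\alpha_1}\,\|F\|_F\big)\log(s/\varepsilon)\Big)$$

row operations, together with the SAXPYs of Corollary 5.1, give the solutions for $s$ regularization parameters with root mean square relative energy error $\varepsilon$. If $s\le\|F\|_F/\sqrt{k\alpha_1}$ and $\varepsilon\le1/s$, this is the order of the bound in [3] for the seed system alone.

*The inverse square root.* Let $A$ be hermitian positive semidefinite, $\lambda>0$, and $\varepsilon\le\frac12$. On $[0,\|A\|_2]$, the function $(x+\lambda)^{-1/2}$ can be approximated with relative error $\varepsilon$ by a sum $\sum_{i=1}^s\omega_i/(x+\alpha_i)$ with $\omega_i>0$, $\alpha_i>\lambda$, and $s=O(\log(2+\|A\|_2/\lambda)\log(1/\varepsilon))$; see [14]. Either version of Corollary 5.1 yields errors of Euclidean norm at most $\varepsilon\|b\|_2/\alpha_i$ in the individual systems. Since $\sum_i\omega_i/\alpha_i\le(1+\varepsilon)\lambda^{-1/2}$, we obtain $(A+\lambda I)^{-1/2}b$ with error at most $3\varepsilon\lambda^{-1/2}\|b\|_2$, at a solver cost of

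$$O\big((sc_0+c_1\lambda^{-1/2})\log(s/\varepsilon)\big).$$

The term which depends on $\lambda^{-1/2}$ carries a single logarithm of the accuracy. The usual estimates for separate solves, and for shift-and-invert methods with accurate inner iterations, carry its square.

We have not analyzed rounding errors in the outer recurrence, and we report no numerical experiments. For many clustered shifts, an implementation should presumably apply $B$ in factored form rather than expand the polynomials of Algorithm 2.1. It remains open whether the remaining factor of two can be removed, and whether there is a parameter-free variant with the same bounds.
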